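\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Zs}{Z^\star}
\newcommand{\Ws}{W^\star}
\newcommand{\Os}{O^\star}
\newcommand{\Gs}{G^\star}
\newcommand{\SDP}{\texttt{GRET-SDP}}
\newcommand{\SPEC}{\texttt{GRET-SPEC}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Stability of global registration]{A short proof of the stability of global registration by semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $N$ points in $\mathbb{R}^d$ are observed, with noise, in $M$ overlapping patches, each with its own coordinate system. Chaudhury, Khoo, and Singer estimate the points by solving a semidefinite program (SDP) and rounding the solution. Their main theorem says that, under a rank condition on the clean data, the error is at most a constant times the noise level.

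We give a short proof of this theorem, valid at every noise level, with a smaller constant that has no explicit dependence on $d$. The proof follows one quantity, the spread of the patch transforms about their mean. Optimality makes the spread small, and rounding at most doubles it. The Eckart--Young theorem is the only tool needed beyond basic linear algebra. We also recover the companion theorem for the spectral relaxation.
\end{abstract}

\maketitle

\section{Introduction}

Sensor network localization, molecular conformation, and multiview scanning all lead to the task of assembling a point cloud from overlapping pieces, called \textit{patches}. Chaudhury, Khoo, and Singer \cite{CKS} proposed an algorithm for this task, \SDP, and proved that it is stable to noise. In this paper, we simplify the proof.

\subsection{Multi-patch Registration}
The \textit{membership graph} $\Gamma$ is the bipartite graph on $N$ points and $M\geq 2$ patches whose edge set $E$ contains $(k,i)$ when point $k$ lies in patch $i$. As in \cite{CKS}, $\Gamma$ is always connected. Each edge carries the measured position $x_{k,i}\in\mathbb{R}^d$ of the point in that patch. We look for points $x_k$, translations $t_i$, and orthogonal matrices $O_i$ that minimize
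\begin{equation}
\label{obj}
\phi=\sum_{(k,i)\in E}\|x_k-O_ix_{k,i}-t_i\|^2 .
\end{equation}
The algorithm \SDP{} relaxes this problem to an SDP for the Gram matrix of the $O_i$. It then rounds twice, first to a matrix of rank $d$ and then to orthogonal transforms. Most of the stability proof in \cite{CKS} is spent on these two roundings.

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Rounding}: We show that the two roundings together at most double the spread of the transforms (Lemma \ref{lem:round}). The idea is that a matrix with $M$ identical blocks of width $d$ has rank at most $d$. A small spread therefore forces the discarded eigenvalues to be small, and their sum also bounds the squared cost of making the blocks orthogonal.

\item \textbf{Stability Analysis}: With two short estimates, this gives the main theorem of \cite{CKS} under the same hypotheses and with a better constant (Theorem \ref{thm:sdp}). A separate short argument does the same for their spectral algorithm \SPEC{} (Theorem \ref{thm:spec}).
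\end{enumerate}

\subsection{Broader Context and Related Work}
The closest work is the original proof \cite[Section 5]{CKS}, which is the only proof of the theorem known to us. It splits the error in the Gram matrix into three parts and bounds them with a lemma of Wang and Singer \cite{WS}. It passes from Gram matrices to their factors using principal angles and Mirsky's inequality \cite{Mirsky}. Finally, it separates well-conditioned blocks from the rest and applies Li's perturbation bound for polar factors \cite{Li}. Lemma \ref{lem:round} replaces all these steps, namely Lemmas 15--18 and Proposition 20 of \cite{CKS}. The other two ideas of that proof are retained: our Propositions \ref{prop:basic} and \ref{prop:spread} are versions of Propositions 14 and 19 there, with shorter proofs.

Later tools can shorten individual steps of the original argument. Tu et al.\ \cite{Tu} bound the distance between two factors by that between their Gram matrices; an inequality of this kind is used for the Procrustes problem in \cite{PSB}. Projection onto the orthogonal group at most doubles the distance to a given group element, as observed in \cite{LYS} and, for rotations, in \cite[Lemma 3]{DRL}. A proof assembled from these tools still has to estimate the Gram matrix, truncate it, and return to the factors through a perturbation inequality. Our proof never compares two Gram matrices and needs no such inequality.

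We eliminate the translations by projecting onto the cycle space of $\Gamma$. This device is taken from the work of Rosen et al.\ \cite{SESync} on pose synchronization. Their error bound for the unrelaxed estimator also uses, as \cite{CKS,WS} do, the component orthogonal to the ground truth, whose norm we call the spread.

Several other results concern related questions. Singh and Chaudhury \cite{SC} prove that the SDP is tight at low noise. Kohli et al.\ \cite{KMC} study the stability of gradient descent started from the spectral solution. McRae and Boumal \cite{MB} bound the error of the unrounded SDP solution in orthogonal synchronization.

\subsection{Notations}
We write $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{sp}}$ for the Frobenius and spectral norms, $A^\dagger$ for the Moore--Penrose inverse, and $\mu_j(A)$ for the $j$-th smallest eigenvalue of a symmetric matrix $A$. The orthogonal group is $\mathbb{O}(d)$, the $i$-th coordinate vector of $\mathbb{R}^n$ is $e_i^n$, and the all-ones vector is $e$. A matrix with $Md$ columns is written $Y=[Y_1\cdots Y_M]$, where each \textit{block} $Y_i$ has $d$ columns.

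Given a singular value decomposition (SVD) $A=V_1\Sigma V_2^T$ of a $d\times d$ matrix, we set $\mathcal{R}(A)=V_1V_2^T$. This is an orthogonal matrix nearest to $A$ in the Frobenius norm \cite{FH}. Whether or not $A$ is singular,
\begin{equation}
\label{polar}
\|\mathcal{R}(A)-A\|_F=\|I_d-\Sigma\|_F .
\end{equation}

\subsection{Organization}
Section \ref{sec:relax} recalls the algorithms. Section \ref{sec:stab} states and proves the stability theorems, and Section \ref{sec:disc} comments on their scope. A comparison of constants for \SPEC{} is left to Section \ref{sec:tech}.

\section{Spectral and Semidefinite Relaxations}
\label{sec:relax}

\subsection{Optimization over translations}
Let $J\in\mathbb{R}^{(N+M)\times|E|}$ and $X\in\mathbb{R}^{Md\times|E|}$ be the matrices whose columns at the edge $(k,i)$ are, respectively,
\begin{equation*}
e_k^{N+M}-e_{N+i}^{N+M}\qquad\text{and}\qquad e_i^M\otimes x_{k,i}.
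\end{equation*}
Thus $J$ is the incidence matrix of $\Gamma$, and $L=JJ^T$ is its Laplacian. With $Z=[x_1\cdots x_N\ t_1\cdots t_M]$ and $O=[O_1\cdots O_M]$, the loss \eqref{obj} is $\|ZJ-OX\|_F^2$. For fixed $O$, it is minimized by $Z=OXJ^\dagger$. The minimum is $\|OX\Pi\|_F^2$, where $\Pi=I-J^\dagger J$ is the orthogonal projection onto the null space of $J$. The \textit{patch-stress matrix} is $C=X\Pi X^T$, so that
\begin{equation}
\label{cost}
\Tr(CY^TY)=\|YX\Pi\|_F^2\qquad\text{for every $Y$ with $Md$ columns.}
\end{equation}
This agrees with the definitions in \cite{CKS}. The matrices called $B$ and $D$ there are $XJ^T$ and $XX^T$, and $J^\dagger=J^TL^\dagger$ gives $BL^\dagger=XJ^\dagger$ and $D-BL^\dagger B^T=C$.

\subsection{Relaxation and rounding}
The algorithm \SDP{} finds a solution $\Gs$ of
\begin{equation}
\label{sdp}
\min_{G\in\mathbb{R}^{Md\times Md}}\ \Tr(CG)\quad\text{subject to}\quad G\succeq0,\quad G_{ii}=I_d\ \ (1\leq i\leq M),
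\end{equation}
where the $G_{ii}$ are the diagonal $d\times d$ blocks. Let $\gamma_1\geq\cdots\geq\gamma_{Md}$ be the eigenvalues of $\Gs$, with orthonormal eigenvectors $q_j$, and set
\begin{equation*}
U=\big[\sqrt{\gamma_1}\,q_1\ \cdots\ \sqrt{\gamma_{Md}}\,q_{Md}\big]^T .
\end{equation*}
Then $U^TU=\Gs$, so each block $U_i$ has orthonormal columns. The algorithm keeps the matrix $\Ws$ formed by the first $d$ rows of $U$, and computes
\begin{equation}
\label{output}
\Os=\big[\mathcal{R}(\Ws_1)\cdots\mathcal{R}(\Ws_M)\big],\qquad \Zs=\Os XJ^\dagger .
\end{equation}

The algorithm \SPEC{} instead applies \eqref{output} to $\Ws=\sqrt M\,[r_1\cdots r_d]^T$, where the $r_j$ are orthonormal eigenvectors for the $d$ smallest eigenvalues of $C$. Our results hold for every choice of $\Gs$, of the eigenvectors, and of the SVDs.

\section{Stability Analysis}
\label{sec:stab}

We work in the setting of \cite[Theorems 12 and 13]{CKS}. The true points $\bar x_1,\ldots,\bar x_N$ have their centroid at the origin, and their smallest enclosing ball has radius $R$. The true transform of each patch is normalized to be the identity, so that the measurements are
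\begin{equation}
\label{noise}
x_{k,i}=\bar x_k+\epsilon_{k,i},\qquad\|\epsilon_{k,i}\|\leq\varepsilon\qquad (k,i)\in E .
\end{equation}
The ground truth is $Z_0=[\bar x_1\cdots\bar x_N\ 0\cdots0]$ and $O_0=[I_d\cdots I_d]$. The errors in the coordinates and in the transforms are
\begin{equation*}
\eta=\min_{\Theta\in\mathbb{O}(d)}\|\Zs-\Theta Z_0\|_F,\qquad
\delta=\min_{\Theta\in\mathbb{O}(d)}\|\Os-\Theta O_0\|_F .
\end{equation*}
Let $X_0$ and $C_0=X_0\Pi X_0^T$ be the noiseless versions of $X$ and $C$. Let $\lambda>0$ be the second smallest eigenvalue of $L$, and put
\begin{equation*}
\nu=\Big(\sum_{(k,i)\in E}\|\epsilon_{k,i}\|^2\Big)^{1/2}\leq|E|^{1/2}\varepsilon .
\end{equation*}

\begin{theorem}[Stability of \SDP]
\label{thm:sdp}
Suppose that $\mathrm{rank}(C_0)=(M-1)d$, and let $\mu=\mu_{d+1}(C_0)$. For every $\varepsilon\geq0$, the output of \SDP{} on the data \eqref{noise} satisfies
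\begin{equation}
\label{new}
\eta\leq\frac{\nu}{\sqrt\lambda}\Big(1+4R\sqrt{2N/\mu}\Big).
\end{equation}
In particular,
\begin{equation}
\label{old}
\eta\leq\frac{|E|^{1/2}}{\lambda}\Big[32\sqrt{2d(d+1)(2+N)|E|}\;\mu^{-1/2}R+\sqrt{2+N+M}\Big]\varepsilon .
\end{equation}
\end{theorem}

Inequality \eqref{old} is the main theorem of Chaudhury et al.\ \cite[Theorem 13]{CKS}.

\begin{theorem}[Stability of \SPEC]
\label{thm:spec}
Suppose that $\mu'=\mu_{d+1}(C)$ is positive. The output of \SPEC{} on the data \eqref{noise} satisfies
\begin{equation*}
\eta\leq\frac{\nu}{\sqrt\lambda}\Big(1+2R\sqrt{2N/\mu'}\Big).
\end{equation*}
\end{theorem}

This implies \cite[Theorem 12]{CKS}, where $\mu'>0$ is also assumed (cf.\ Section \ref{sec:tech}).

The proofs use two facts about the data. First, comparing columns gives $O_0X_0=Z_0J$. We have $J\Pi=0$ and $Z_0e=0$, and $JJ^\dagger=I-ee^T/(N+M)$ because $\Gamma$ is connected. Therefore
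\begin{equation}
\label{clean}
O_0X_0\Pi=0\qquad\text{and}\qquad O_0X_0J^\dagger=Z_0 .
\end{equation}
Second, let $H=X-X_0$. The columns of $YH$ are the vectors $Y_i\epsilon_{k,i}$, so
\begin{equation}
\label{isometry}
\|YH\|_F=\nu\qquad\text{whenever each block of $Y$ has orthonormal columns.}
\end{equation}

\begin{proposition}[From transforms to coordinates]
\label{prop:basic}
For both algorithms,
\begin{equation*}
\eta\leq\lambda^{-1/2}\big(\sqrt N R\,\delta+\nu\big).
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{output} and \eqref{clean},
\begin{equation*}
\Zs-\Theta Z_0=\big[(\Os-\Theta O_0)X_0+\Os H\big]J^\dagger .
\end{equation*}
Here $\|J^\dagger\|_{\mathrm{sp}}=\lambda^{-1/2}$ and $\|\Os H\|_F=\nu$. The matrix $X_0X_0^T$ is block diagonal, and each diagonal block has trace at most $\sum_k\|\bar x_k\|^2$. This sum is at most $NR^2$, since the centroid minimizes the sum of squared distances to the points. Hence $\|X_0\|_{\mathrm{sp}}\leq\sqrt NR$, and the claim follows.
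\end{proof}

It remains to bound $\delta$.

\subsection{Bound for \SDP}
The matrix $P=O_0^TO_0/M$ is an orthogonal projection of rank $d$. The map $Y\mapsto YP$ replaces each block of $Y$ by the mean block $Y_{\mathrm{av}}=(Y_1+\cdots+Y_M)/M$. Define the \textit{spread} of $Y$ by
\begin{equation*}
s(Y)=\|Y-YP\|_F=\Big(\sum_{i=1}^M\|Y_i-Y_{\mathrm{av}}\|_F^2\Big)^{1/2}.
\end{equation*}
The spread obeys the triangle inequality, is at most $\|Y\|_F$, and does not increase when rows are deleted.

\begin{proposition}[Spread before rounding]
\label{prop:spread}
If $\mathrm{rank}(C_0)=(M-1)d$, then $s(U)\leq2\nu/\sqrt\mu$.
\end{proposition}

\begin{proof}
By \eqref{clean}, $C_0P=0$. The rank condition then gives $C_0\succeq\mu(I-P)$ with $\mu>0$. Hence
\begin{equation*}
\sqrt\mu\,s(U)\leq\|UX_0\Pi\|_F\leq\|UX\Pi\|_F+\nu\leq\|O_0X\Pi\|_F+\nu=\|O_0H\Pi\|_F+\nu\leq2\nu .
\end{equation*}
The second and last inequalities use \eqref{isometry}, and the equality uses \eqref{clean}. The third inequality holds by \eqref{cost}, since $U^TU$ is optimal for \eqref{sdp} and $O_0^TO_0$ is feasible.
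\end{proof}

For the rounding step, we recall the Eckart--Young theorem \cite{EY}: if $A$ has singular values $\sigma_1\geq\sigma_2\geq\cdots$ and $A'$ has rank at most $d$, then $\sum_{j>d}\sigma_j^2\leq\|A-A'\|_F^2$.

\begin{lemma}[Rounding]
\label{lem:round}
We have $s(\Os)\leq2s(U)$ and $\delta\leq\sqrt2\,s(\Os)$.
\end{lemma}

\begin{proof}
Each $\Ws_i$ consists of $d$ rows of $U_i$, so its singular values lie in $[0,1]$. Let $\sigma$ run over the $Md$ singular values of these $M$ blocks. By \eqref{polar} and $\Tr(\Gs)=Md$,
\begin{equation*}
\|\Os-\Ws\|_F^2=\sum_\sigma(1-\sigma)^2\leq\sum_\sigma(1-\sigma^2)=Md-\|\Ws\|_F^2=\sum_{j>d}\gamma_j\leq s(U)^2 .
\end{equation*}
The last step is the Eckart--Young theorem with $A=U$ and $A'=UP$. Therefore
\begin{equation*}
s(\Os)\leq s(\Ws)+\|\Os-\Ws\|_F\leq2s(U).
\end{equation*}
Now let $\Theta\in\mathbb{O}(d)$ be a block of $\Os$ nearest to the mean $\Os_{\mathrm{av}}$. By the Pythagorean theorem,
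\begin{equation*}
\delta^2\leq\sum_{i=1}^M\|\Os_i-\Theta\|_F^2=s(\Os)^2+M\|\Os_{\mathrm{av}}-\Theta\|_F^2\leq2s(\Os)^2. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sdp}]
Proposition \ref{prop:spread} and Lemma \ref{lem:round} give $\delta\leq4\nu\sqrt{2/\mu}$, and Proposition \ref{prop:basic} turns this into \eqref{new}.

The Laplacian $L$ is dominated by that of the complete graph, and $\Gamma$ has no isolated vertex. Thus $\lambda\leq N+M\leq2|E|$. Writing $\lambda^{-1/2}=\sqrt\lambda/\lambda$ in \eqref{new}, we get
\begin{equation*}
\eta\leq\frac{|E|^{1/2}}{\lambda}\Big[8\sqrt{N|E|}\;\mu^{-1/2}R+\sqrt{N+M}\Big]\varepsilon,
\end{equation*}
which implies \eqref{old} term by term.
\end{proof}

\subsection{Bound for \SPEC}
Here we combine \eqref{cost} with the standard Procrustes comparison of two orthonormal frames and the doubling argument of \cite{LYS,DRL}.

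\begin{proof}[Proof of Theorem \ref{thm:spec}]
The projection $P'={\Ws}^T\Ws/M$ satisfies $C\succeq\mu'(I-P')$. By \eqref{cost}, \eqref{clean}, and \eqref{isometry},
\begin{equation*}
\sqrt{\mu'}\,\|O_0(I-P')\|_F\leq\|O_0X\Pi\|_F\leq\nu .
\end{equation*}
Both $\Ws/\sqrt M$ and $O_0/\sqrt M$ have orthonormal rows, so the singular values $\sigma_1,\ldots,\sigma_d$ of $\Ws O_0^T/M$ lie in $[0,1]$. For $\Theta=\mathcal{R}(\Ws O_0^T)$,
\begin{equation*}
\|\Ws-\Theta O_0\|_F^2=2M\sum_{j=1}^d(1-\sigma_j)\leq2M\sum_{j=1}^d(1-\sigma_j^2)=2\|O_0(I-P')\|_F^2 .
\end{equation*}
Each $\Os_i$ is at least as close to $\Ws_i$ as $\Theta$ is. Hence $\delta\leq2\|\Ws-\Theta O_0\|_F\leq2\nu\sqrt{2/\mu'}$, and Proposition \ref{prop:basic} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:disc}

We close with three remarks on the scope of the argument.
\begin{enumerate}
\item \textbf{Inexact Solvers}. Lemma \ref{lem:round} uses only the feasibility of $\Gs$. For a feasible matrix whose objective is within $\tau^2$ of the optimum, the proof of Proposition \ref{prop:spread} gives $s(U)\leq(2\nu+\tau)/\sqrt\mu$. The rest of the argument is unchanged.

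\item \textbf{Noise Model}. The bound \eqref{new} depends on the noise only through $\nu$, so a uniform bound on the perturbations is not needed. It is a worst-case estimate and does not exploit cancellation between independent errors.

\item \textbf{Conditions on $\Gamma$}. The rank condition enters only through $C_0\succeq\mu(I-P)$. Exact recovery holds under the weaker condition of universal rigidity \cite[Section 3]{CKS}. There $\mu$ may vanish, and our argument then gives no bound.
\end{enumerate}

\begin{thebibliography}{10}

\bibitem{CKS}
{\sc K.~N. Chaudhury, Y.~Khoo, and A.~Singer}, {\em Global registration of multiple point clouds using semidefinite programming}, SIAM Journal on Optimization, 25 (2015), pp.~468--501. Statement numbers refer to the revised preprint, arXiv:1306.5226.

\bibitem{DRL}
{\sc K.~J. Doherty, D.~M. Rosen, and J.~J. Leonard}, {\em Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM}, arXiv:2201.03773, (2022).

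\bibitem{EY}
{\sc C.~Eckart and G.~Young}, {\em The approximation of one matrix by another of lower rank}, Psychometrika, 1 (1936), pp.~211--218.

\bibitem{FH}
{\sc K.~Fan and A.~J. Hoffman}, {\em Some metric inequalities in the space of matrices}, Proceedings of the American Mathematical Society, 6 (1955), pp.~111--116.

\bibitem{KMC}
{\sc D.~Kohli, G.~Mishne, and A.~Cloninger}, {\em Non-degenerate rigid alignment in a patch framework}, arXiv:2303.11620, (2023).

\bibitem{Li}
{\sc R.-C. Li}, {\em New perturbation bounds for the unitary polar factor}, SIAM Journal on Matrix Analysis and Applications, 16 (1995), pp.~327--332.

\bibitem{LYS}
{\sc H.~Liu, M.-C. Yue, and A.~M.-C. So}, {\em A unified approach to synchronization problems over subgroups of the orthogonal group}, Applied and Computational Harmonic Analysis, 66 (2023), pp.~320--372.

\bibitem{MB}
{\sc A.~D. McRae and N.~Boumal}, {\em Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs}, arXiv:2307.02941, (2023).

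\bibitem{Mirsky}
{\sc L.~Mirsky}, {\em Symmetric gauge functions and unitarily invariant norms}, The Quarterly Journal of Mathematics, 11 (1960), pp.~50--59.

\bibitem{PSB}
{\sc T.~Pumir, A.~Singer, and N.~Boumal}, {\em The generalized orthogonal Procrustes problem in the high noise regime}, arXiv:1907.01145, (2019).

\bibitem{SESync}
{\sc D.~M. Rosen, L.~Carlone, A.~S. Bandeira, and J.~J. Leonard}, {\em SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group}, arXiv:1612.07386, (2016).

\bibitem{SC}
{\sc A.~V. Singh and K.~N. Chaudhury}, {\em Convergence analysis of nonconvex ADMM for rigid registration}, arXiv:1907.07729, (2019).

\bibitem{Tu}
{\sc S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht}, {\em Low-rank solutions of linear matrix equations via Procrustes flow}, in Proceedings of the 33rd International Conference on Machine Learning, 2016, pp.~964--973.

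\bibitem{WS}
{\sc L.~Wang and A.~Singer}, {\em Exact and stable recovery of rotations for robust synchronization}, Information and Inference, 2 (2013), pp.~145--193.

\end{thebibliography}

\section{Technical proofs}
\label{sec:tech}

We check that Theorem \ref{thm:spec} implies the bound for \SPEC{} in \cite[Theorem 12]{CKS}. This is not needed for Theorem \ref{thm:sdp}. The bound in question is $\eta\leq|E|^{1/2}\lambda^{-1}(K_1\varepsilon+K_2\varepsilon^2)$, where
\begin{gather*}
K_1=\kappa(4R\rho+1)+\sqrt{2+N+M},\qquad K_2=\kappa(2\rho+1),\\
\kappa=\frac{8\pi R}{\mu'}\sqrt{2MN|E|(2+N)d(d+1)},\qquad\rho=\frac{\sqrt{N|E|}}{\lambda}.
\end{gather*}
Since $\nu\leq|E|^{1/2}\varepsilon$ and $\lambda\leq N+M$, it suffices to show that $2R\sqrt{2N\lambda/\mu'}\leq\kappa\rho(R+\varepsilon)$.

The matrix $HH^T$ is block diagonal with blocks of trace at most $N\varepsilon^2$. Hence
\begin{equation*}
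\sqrt{\mu'}\leq\|X\|_{\mathrm{sp}}\leq\|X_0\|_{\mathrm{sp}}+\|H\|_{\mathrm{sp}}\leq\sqrt N(R+\varepsilon).
\end{equation*}
Also, $\lambda\leq2|E|\leq2MN$ gives $\lambda^{3/2}\leq2\sqrt2\,|E|\sqrt{MN}$. Therefore
\begin{equation*}
2R\sqrt{\frac{2N\lambda}{\mu'}}\leq\frac{2\sqrt2\,RN\lambda^{3/2}}{\mu'\lambda}(R+\varepsilon)\leq\frac{8RN\sqrt{M|E|}}{\mu'}\,\rho\,(R+\varepsilon)\leq\kappa\rho(R+\varepsilon),
\end{equation*}
as required.

\end{document}
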